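\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\sA}{\mathsf A}
\newcommand{\sC}{\mathsf C}
\newcommand{\sL}{\mathsf L}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\Re}{\operatorname{Re}}

\title{The Exact Risk Exponent for Safe Control of\\ Parabolic PDE-ODE Cascades under White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear ODE in controllable form is actuated through a reaction--diffusion equation with constant coefficients and diffusivity $\varepsilon$. White noise of amplitude $\sigma>0$ enters the equation of its output, which starts at distance $d>0$ from the boundary of a safe interval. We prove that the least probability of leaving this interval on a fixed horizon, over all causal controls with expected energy at most $J$, is $J^{-\gamma(m)+o(1)}$ as $J\to\infty$, where
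\[
\gamma(m)=m^2\quad(m\le1),\qquad \gamma(m)=2e^{m-1}-1\quad(m\ge1).
\]
Here $m=d\sqrt\varepsilon/\sigma$ if the output only has to stay nonnegative, and $m=d\sqrt{\pi\varepsilon}/(2\sigma)$ if it also has a finite ceiling. The best exponent of linear control is $m^2$, so nonlinear feedback is needed exactly when $m>1$. No control of finite expected energy is safe with probability one. Feedback from samples of the output attains every exponent below $\gamma(m)$. With a ceiling, our controller uses the plant parameters, keeps the state bounded in mean square, and meets the risk bound on every later time window. Without a ceiling, a finite-horizon controller does so without knowing the reaction coefficient or the input gain.
\end{abstract}

\section{Introduction}
\subsection{Boundary control of parabolic PDE-ODE cascades}
When an actuator reaches a process through a conducting or diffusing medium, the natural model is a parabolic partial differential equation (PDE) followed by an ordinary differential equation (ODE). Backstepping stabilizes such cascades by state feedback \cite{K09} and by output feedback \cite{WK19}. Noisy versions have been studied more recently. For a transport actuator, the delay puts a floor under the variance of the ODE state \cite{V24}. For a parabolic actuator, optimal control problems with expected costs are treated in \cite{V25,GA26}.

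A diffusive actuator has no dead time, but fast action through it is exponentially expensive \cite{G85,M04}. Upper bounds on the cost of tracking a signal at the far boundary are given in \cite{BZ23}, and the exactly trackable signals are characterized in \cite{DL25}. These results are deterministic, and the target is known in advance.

\subsection{Safe control under uncertainty}
Control barrier functions \cite{A17} have been combined with backstepping for a Stefan model \cite{KK23} and for uncertain hyperbolic PDE-ODE cascades \cite{WK23}. In the hyperbolic case the initial data must keep the output safe until the control arrives. Jiang and Wang \cite{JW26} showed that the parabolic cascade needs no such condition. Their state feedback keeps any initially positive output nonnegative, even if the reaction coefficient and the input gain are known only up to bounds. They leave observers and external disturbances for future work.

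For finite-dimensional diffusions, barrier certificates bound the probability of a violation \cite{P07}, and singular feedback can give safety with probability one \cite{C21,SCF23,WTAH25}. Since diffusion transmits the input instantly, one may hope for the same guarantee in the cascade of \cite{JW26}. This paper determines how much safety a given control energy buys in that cascade when white noise acts on the output.

\subsection{Main contribution}
\begin{enumerate}[label=\arabic*)]
\item In contrast to the one-sided bounds of \cite{P07} and the expected costs of \cite{V25,GA26}, we find the exact exponent of the least violation probability as the energy budget grows (Theorem~\ref{th:main}). The lower bound covers every causal controller. To our knowledge, this is the first exact risk--energy law for a boundary-controlled PDE-ODE system.
\item The guarantee of \cite{JW26} cannot be extended to almost sure safety at finite expected energy when noise enters the output equation. Linear control, which includes the nominal law of \cite{JW26}, can attain the optimal exponent if and only if the safety margin is at most an explicit threshold.
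\item Our controllers measure only the distal output. For known parameters and a bounded safe interval, the controller also regulates the plant in mean square on an infinite horizon (Theorem~\ref{th:nominal}). For positivity on a finite horizon, not knowing the two uncertain parameters of \cite{JW26} costs nothing in the exponent (Theorem~\ref{th:unknown}).
\end{enumerate}

The mechanism is as follows. An input of energy $e^a$ reaches the output after a time proportional to $1/a$. A controller can spend much more than its average budget on a rare noise history, and so it can react faster to such a history. The most likely violation comes from a noise path that accelerates just enough to stay ahead of these reactions.

Several ideas are borrowed. Large power on rare events is a known device in feedback communication under an average power constraint; see \cite{SK66,GN10}. Our pulses rest on Bode's gain--phase relation, in the form of outer functions \cite{Ga07}. Section~\ref{sec:unknown} uses the order-preserving property of the heat equation that underlies \cite{JW26}. We also use the Cameron--Martin formula and Gaussian concentration \cite{Bo98}.

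\subsection{Notation}
We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for $L^2$ norms, $u[t]=u(\cdot,t)$, $r_+=\max\{r,0\}$ and $C_1=[1,0,\dots,0]$. Convolution on $[0,\infty)$ is $*$, and a hat on a signal denotes its Laplace transform. Throughout, $j=\log J$. The positive constants $c,C$ may change from line to line. They may depend on the plant, the initial state and the fixed design parameters, but not on $J$, on the energy level $a$, or on time.

\section{Problem Formulation}
We study the plant of \cite{JW26} with additive noise:
\begin{align}
dY(t)&=\big(AY(t)+Bu(0,t)\big)dt+\Sigma\,dW(t),\label{eq:p1}\\
u_t(x,t)&=\varepsilon u_{xx}(x,t)+\lambda u(x,t),\qquad 0<x<1,\label{eq:p2}\\
u_x(0,t)&=0,\qquad u(1,t)=U(t).\label{eq:p3}
\end{align}
Here $Y=[y_1,\dots,y_n]^\top$ with $n\ge2$, $\varepsilon>0$, $\lambda\in\RR$, and $B=[0,\dots,0,b]^\top$ with $b>0$. The matrix $A$ is the companion matrix with ones on the superdiagonal and last row $[I_1,\dots,I_n]$. Its characteristic polynomial is $P(s)=s^n-\sum_{i=1}^nI_is^{i-1}$. The process $W$ is a standard vector Brownian motion, and $\Sigma$ is a constant matrix. Both subsystems may be unstable.

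The output is \emph{safe} at time $t$ if $0\le y_1(t)\le\bar y$. The ceiling $\bar y$ is finite or infinite, and $\bar y=\infty$ is the positivity constraint of \cite{JW26}. The following assumptions hold throughout.

\begin{assumption}\label{as:noise}
The noise enters the output equation: $\sigma:=|C_1\Sigma|>0$.
\end{assumption}
\begin{assumption}\label{as:init}
The data $Y(0)\in\RR^n$ and $u[0]\in L^2(0,1)$ are deterministic, and
\[d:=\min\{y_1(0),\ \bar y-y_1(0)\}>0.\]
\end{assumption}

Let $w=C_1\Sigma W/\sigma$, which is a standard scalar Brownian motion. By linearity,
\begin{equation}\label{eq:io}
y_1=z+g*U,\qquad \hat g(s)=G(s)=\frac{b}{P(s)\cosh\sqrt{(s-\lambda)/\varepsilon}},
\end{equation}
where the unforced output is
\begin{equation}\label{eq:z}
z(t)=z^\circ(t)+\sigma w(t)+\int_0^tC_1Ae^{A(t-s)}\Sigma W(s)\,ds.
\end{equation}
The deterministic part satisfies $z^\circ(0)=y_1(0)$. It is $C^1$ on $[0,\infty)$, because $\dot y_1=y_2$ in the absence of noise.

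\medskip\noindent\textbf{Control objective.}
Fix $T>0$. An input is \emph{admissible} if it is a measurable nonanticipating functional of the path $W$ and of an independent random seed. This allows full state feedback with complete knowledge of the plant. We seek the least risk
\begin{equation}\label{eq:risk}
\cR(J)=\inf\Big\{\PP\big(y_1\text{ is unsafe at some }t\in[0,T]\big):\ U\text{ admissible},\ \EE\!\int_0^T\!U^2dt\le J\Big\}.
\end{equation}
Let $\cR_{\rm lin}(J)$ be the same infimum over admissible inputs that are Gaussian elements of $L^2(0,T)$. This class contains the open-loop inputs and the inputs produced by linear or affine feedback. The answer will be expressed through
\begin{equation}\label{eq:m}
\beta=\begin{cases}\dfrac1{2\varepsilon},&\bar y=\infty,\\[8pt]\dfrac2{\pi\varepsilon},&\bar y<\infty,\end{cases}
\qquad m=\frac{d}{\sigma\sqrt{2\beta}},\qquad
\gamma(m)=\begin{cases}m^2,&m\le1,\\2e^{m-1}-1,&m\ge1.\end{cases}
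\end{equation}
The function $\gamma$ is continuous and strictly increasing on $[0,\infty)$.

\section{Limits of Safe Control}
\subsection{Latency of the diffusive actuator}
An input of energy $e^a$ has almost no effect before time $\beta/a$. The constant is larger under a ceiling, because the input must also avoid a later overshoot.

\begin{lemma}\label{lem:latency}
Fix $0<\beta'<\beta$ and $T_0,\bar h>0$. There is $c>0$ such that the following holds for all large $a$. Let $V\in L^2(0,T_0)$ satisfy $\|V\|^2\le e^a$. If $\bar y<\infty$, assume also that $|g*V|\le\bar h$ on $[0,T_0]$. Then
\[|(g*V)(t)|\le e^{-ca},\qquad 0\le t\le\beta'/a.\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:latency}.\end{proof}

\subsection{The most likely unsafe noise}
For nonnegative $v\in L^2(0,1)$ put $\cI_v(s)=\int_0^sv^2$. We call $v$ \emph{evasive} if
\begin{equation}\label{eq:evasive}
(1-s)\big(1+\cI_v(s)\big)\le1,\qquad 0\le s\le1.
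\end{equation}
To interpret this, measure time in units of $\beta/j$ and regard $v$ as the scaled speed of the noise. Its history up to time $s$ has probability about $J^{-\cI_v(s)}$. On that history the controller can afford the energy $J^{1+\cI_v(s)}$, whose latency is $1/(1+\cI_v(s))$. Condition \eqref{eq:evasive} says that no affordable reaction arrives before time $1$.

\begin{lemma}\label{lem:var}
For every $r\ge0$, the minimum of $\cI_v(1)$ over evasive $v$ with $\int_0^1v=r$ is $\gamma(r)$. It is attained by $v_r\equiv r$ if $r\le1$, and by $v_r(s)=\min\{(1-s)^{-1},e^{r-1}\}$ if $r>1$.
\end{lemma}
\begin{proof}
In both cases $v_r(s)\le(1-s)^{-1}$, so $\cI_{v_r}(s)\le s/(1-s)$, which is \eqref{eq:evasive}. Direct integration gives $\int_0^1v_r=r$ and $\cI_{v_r}(1)=\gamma(r)$. For $r\le1$, minimality follows from the Cauchy--Schwarz inequality. For $r>1$, put $q=e^{r-1}$ and $s_*=1-1/q$, so that $1/v_r(s)=1/q+(s_*-s)_+$. For evasive $v$,
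\[
\int_0^1\frac{v^2}{v_r}=\frac{\cI_v(1)}q+\int_0^{s_*}\cI_v(s)\,ds
\le\frac{\cI_v(1)}q+\int_0^{s_*}\frac{s\,ds}{1-s}=\frac{\cI_v(1)+1}q+r-2.
\]
Since $v^2/v_r\ge2v-v_r$, the left side is at least $r$. Hence $\cI_v(1)\ge2q-1$.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $\phi$ be a deterministic absolutely continuous path with $\phi(0)=0$ and action $\Lambda_0=\frac12\int_0^T|\dot\phi|^2dt$. Let $E$ be an event determined by the seed and by $W$ on $[0,T]$, with $\PP(E)\le e^{-\Lambda}$ and $\Lambda>\Lambda_0$. When $W$ is replaced by $W+\phi$, the probability of $E$ is at most $\exp\big(-(\sqrt\Lambda-\sqrt{\Lambda_0})^2\big)$.
\end{lemma}
\begin{proof}
The case $\Lambda_0=0$ is trivial. Otherwise the Cameron--Martin density $\exp(\int\dot\phi^\top dW-\Lambda_0)$ has $L^q$ norm $e^{(q-1)\Lambda_0}$. H\"older's inequality bounds the probability by $e^{(q-1)\Lambda_0-(1-1/q)\Lambda}$. Take $q=\sqrt{\Lambda/\Lambda_0}$.
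\end{proof}

\subsection{Result on the least risk}
\begin{theorem}\label{th:lower}
Under Assumptions~\ref{as:noise} and~\ref{as:init}, for finite or infinite $\bar y$, the following hold.
\begin{enumerate}[label=\arabic*)]
\item If $\ell>\gamma(m)$, then $\cR(J)\ge J^{-\ell}$ for all large $J$.
\item If $\ell>m^2$, then $\cR_{\rm lin}(J)\ge J^{-\ell}$ for all large $J$.
\item No admissible input of finite expected energy keeps the output safe on $[0,T]$ almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Suppose that, along a sequence $J\to\infty$, there are inputs with expected energy at most $J$ and risk at most $J^{-\ell}$. Choose $m'>m$ with $\gamma(m')<\ell$, and let $v=v_{m'}$. Choose $\eta>0$ with $m'>m\sqrt{1+4\eta}$, and an integer $N\ge\sup v^2/\eta$. Set
\[
\tau=\frac{\beta}{(1+4\eta)j},\qquad s_k=\frac{k\tau}N,\qquad
\phi(t)=\sqrt{2j\tau}\int_0^{t/\tau}v\quad(0\le t\le\tau).
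\]
The number $d':=\sigma\phi(\tau)=\sigma m'\sqrt{2\beta/(1+4\eta)}$ does not depend on $J$, and $d'>d$. Assume that $d=y_1(0)$; if the ceiling is nearer, reverse the sign of $\phi$. We run the same controller, with the same seed, on the $N+1$ noise paths
\[
W^k(t)=W(t)-\phi(\min\{t,s_k\})\,(C_1\Sigma)^\top/\sigma,\qquad k=0,\dots,N.
\]
Denote the resulting signals by $U^k,z^k,y_1^k$. The $k$th shift has action $j\cI_v(k/N)$.

Put $a_k=j(1+\cI_v(k/N)+2\eta)$. Let $E_k$ be the event that safety fails on $[0,T]$ or that $\|U\|^2>e^{a_k}/4$. By Markov's inequality,
\[\PP(E_k)\le J^{-\ell}+4J^{-\cI_v(k/N)-2\eta}.\]
Since $\cI_v(k/N)\le\gamma(m')<\ell$, Lemma~\ref{lem:shift} shows that the probability of $E_k$ in run $k$ tends to zero. Fix $H_0$ with $\PP(\sup_{[0,T]}|W|\le H_0)\ge1/2$. For large $J$ there is then an outcome for which
\[
\sup_{[0,T]}|W|\le H_0,\qquad |w(\tau)|\le j^{-1/4},
\]
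and for which every run $k$ is safe and has $\|U^k\|^2\le e^{a_k}/4$. Fix this outcome.

Let $V_0=U^0$ and $V_k=U^k-U^{k-1}$, and put $s_{-1}=0$. By causality $V_k$ vanishes before $s_{k-1}$. Since $a_k$ is nondecreasing, $\|V_k\|^2\le e^{a_k}$. By \eqref{eq:z}, all $z^k$ are bounded on $[0,T]$ uniformly in $J$. If $\bar y<\infty$, the same is therefore true of $g*U^k=y_1^k-z^k$, and hence of $g*V_k$. With $s=s_{k-1}/\tau$, the choice of $N$ and \eqref{eq:evasive} give
\[
(\tau-s_{k-1})a_k\le\frac{\beta}{1+4\eta}(1-s)\big(1+\cI_v(s)+3\eta\big)\le\frac{1+3\eta}{1+4\eta}\,\beta.
\]
Lemma~\ref{lem:latency}, applied to $V_k(s_{k-1}+\cdot)$ with $T_0=T/2$, yields $|(g*V_k)(\tau)|\le e^{-cj}$. Summing over $k$ gives $(g*U^N)(\tau)\to0$. On the other hand, \eqref{eq:z} gives $z^N(\tau)\to d-d'<0$. Thus $y_1^N(\tau)<0$ for large $J$, although run $N$ is safe. This contradiction proves property 1.

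(2) A Gaussian input with $\EE\|U\|^2\le J$ satisfies $\PP(\|U\|>(1+r)\sqrt J)\le e^{-r^2/2}$ for $r>0$. So, for every $\eta>0$, the probability that $\|U\|^2>J^{1+\eta}$ decays faster than any power of $J$. Suppose that the risk is at most $J^{-\ell}$ along a sequence. Choose $m<m'<\sqrt\ell$, and define $\eta,\tau,\phi$ as above with $v\equiv m'$. The full shift has action $jm'^2$. By Lemma~\ref{lem:shift}, with probability tending to one the fully shifted run is safe and has energy at most $J^{1+\eta}$. Choose an outcome as before and apply Lemma~\ref{lem:latency} to the whole input of this run, with $a=(1+\eta)j$. This gives the same contradiction.

(3) The function $\cR$ is nonincreasing, and it is positive for large $J$ by property 1. Hence it is positive for every $J$.
\end{proof}

\section{Nominal Safe Control}\label{sec:nominal}
The controller cancels each new output increment by a pulse. The energy of the pulse grows with the improbability of the recent increments.

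\subsection{Energy schedule and selection of safe design parameters}\label{sec:schedule}
This subsection applies to both values of $\beta$. Given a target exponent $0<\ell<\gamma(m)$, choose $m'\in(0,m)$ with $\ell':=\gamma(m')>\ell$, and let $\eta=\sigma\sqrt{2\beta}(m-m')/3$. Since $\sigma\sqrt{2\beta}\,m'=d-3\eta$, there are $\theta\in(0,1)$ and an integer $N$ such that
\begin{equation}\label{eq:design}
\frac{\sigma\sqrt{2\beta}}\theta\Big(m'+\sqrt{\ell'/N}\Big)\le d-2\eta,\qquad N\theta^2\eta^2\ge8\sigma^2\beta\ell'.
\end{equation}
These parameters do not depend on $J$. Define the window length and the sampling times by
\begin{equation}\label{eq:grid}
\tau=\frac\beta{\theta^2j},\qquad\Delta=\frac\tau N,\qquad t_k=k\Delta.
\end{equation}
Given real numbers $\nu_1,\nu_2,\dots$, define the energy levels
\begin{equation}\label{eq:level}
a_k=\theta(j+S_k),\qquad S_0=0,\qquad S_k=\sum_{i=\max\{1,k-N+1\}}^{k}\frac{\nu_i^2}{2\sigma^2\Delta}\quad(k\ge1).
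\end{equation}
An index $k\ge0$ is \emph{pending} at time $t$ if
\begin{equation}\label{eq:pending}
0\le t-t_k<\frac\beta{\theta a_k}=\frac{\tau}{1+S_k/j}.
\end{equation}
The next lemma is deterministic. It shows that the pending increments obey the same variational problem as the noise in Theorem~\ref{th:lower}.

\begin{lemma}\label{lem:pending}
If $t\in[t_p,t_{p+1})$ and $S_p\le\ell'j$, then the sum of $|\nu_k|$ over the indices $k\ge1$ pending at $t$ is at most $d-2\eta$.
\end{lemma}
\begin{proof}
A pending index satisfies $p-N<k\le p$. For pending $k\ge1$, put $i=k-p+N$ and set $v=N|\nu_k|/(\sigma\sqrt{2\tau j})$ on the cell $((i-1)/N,i/N]$. Set $v=0$ elsewhere on $\RR$. The sum to be estimated is $\theta^{-1}\sigma\sqrt{2\beta}\int_0^1v$, and $\cI_v(1)\le S_p/j\le\ell'$.

For such $k$ we have $\cI_v(i/N)\le S_k/j$ and $1-i/N\le(t-t_k)/\tau$. So \eqref{eq:pending} gives \eqref{eq:evasive} at $s=i/N$. On the other cells $\cI_v$ is constant, and hence \eqref{eq:evasive} holds at every grid point. The delayed function $\tilde v(s)=v(s-1/N)$ is therefore evasive, because
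\[\cI_{\tilde v}(s)\le\cI_v(\lfloor Ns\rfloor/N)\le\frac{s}{1-s},\qquad 0\le s<1.\]
Lemma~\ref{lem:var} gives $\int_0^1\tilde v\le m'$. The last cell contributes at most $\sqrt{\ell'/N}$ to $\int_0^1v$, by the Cauchy--Schwarz inequality. The claim follows from \eqref{eq:design}.
\end{proof}

We also use a \emph{frozen schedule}. For $0<\ell<m^2$, take $\ell'=m'^2\in(\ell,m^2)$, choose $\eta,\theta,N$ as above, and set $a_k\equiv\theta j$. Pending then means $0\le t-t_k<\tau$. Lemma~\ref{lem:pending} remains true, since $\int_0^1v\le\sqrt{\cI_v(1)}\le m'$.

\subsection{Sampled observer}
In the rest of this section $\bar y<\infty$ and the plant parameters are known. Choose a setpoint $y_*\in[d,\bar y-d]$. The corresponding noise-free equilibrium is
\[
Y_*=[y_*,0,\dots,0]^\top,\qquad u_*(x)=-\frac{I_1y_*}b\cosh\big(x\sqrt{-\lambda/\varepsilon}\big),\qquad U_*=u_*(1).
\]
We subtract it from the state. Then $y_1-y_*=\tilde z+g*(U-U_*)$, where $\tilde z$ is the unforced output for the shifted initial state.

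Let $\omega_i=(i+\frac12)\pi$ and $\lambda_i=\lambda-\varepsilon\omega_i^2$ for $i\ge0$. Fix $\mu>0$ such that all eigenvalues of $A$ have real part greater than $-\mu$ and no $\lambda_i$ equals $-\mu$. The state space $\RR^n\times L^2(0,1)$ is the direct sum of
\begin{align*}
\mathcal H_1&=\RR^n\times\operatorname{span}\{\cos\omega_ix:\lambda_i>-\mu\},\\
\mathcal H_2&=\overline{\operatorname{span}}\big\{\big((\lambda_i\Id-A)^{-1}B,\ \cos\omega_ix\big):\lambda_i<-\mu\big\}.
\end{align*}
Both subspaces are invariant under the unforced dynamics, and the noise acts only in $\mathcal H_1$. Let $\sA$ be the generator restricted to the finite-dimensional space $\mathcal H_1$, and let $\sC(Y,u)=y_1$ on $\mathcal H_1$. The characteristic polynomial of $\sA$ is
\begin{equation}\label{eq:Pi}
\Pi(s)=P(s)\prod_{\lambda_i>-\mu}(s-\lambda_i).
\end{equation}
The pair $(\sC,\sA)$ is observable. Indeed, for an eigenvector with $y_1=0$, the companion form gives $Y=0$ and $u(0)=0$, and then $u'(0)=0$ gives $u=0$. By the reduced-order observer construction \cite{L71}, there is $\sL\in\mathcal H_1$ with $\sC\sL=1$ such that $(\Id-\sL\sC)\sA$ is Hurwitz on $\ker\sC$.

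Put $\varphi(t)=\sC e^{\sA t}\sL$, so that $\varphi(0)=1$. Define the innovations $\nu_k$ and the residuals $r_k$ by
\begin{equation}\label{eq:innov}
\nu_0=y_1(0)-y_*,\qquad r_k(t)=\tilde z(t)-\sum_{i=0}^k\varphi(t-t_i)\nu_i,\qquad\nu_{k+1}=r_k(t_{k+1}),
\end{equation}
where $t\in[t_k,t_{k+1}]$. Note that $r_k(t_k)=0$. These signals are jointly Gaussian and do not depend on the input. Let $Z_k=\sum_{i=0}^ke^{-\mu(t_k-t_i)}|\nu_i|$.

\begin{lemma}\label{lem:innov}
Fix $\vartheta\in(0,1)$. For all large $J$, uniformly in $k\ge0$,
\begin{enumerate}[label=\arabic*)]
\item $\EE\,e^{\vartheta S_k}\le C$;
\item $\PP\big(\sup_{[t_k,t_{k+1}]}|r_k|>\eta\big)\le CJ^{-\ell'}$ and $\EE\sup_{[t_k,t_{k+1}]}r_k^2\le C/j$;
\item $\PP(Z_k>j^{2/3})\le Ce^{-cj^{4/3}}$ and $\EE Z_k^2\le Cj$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:innov}.\end{proof}

\subsection{Safe output-feedback controller}
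An innovation of size one predicts the output $\varphi$. The following pulse removes this prediction, with negligible overshoot, in essentially the least time permitted by Lemma~\ref{lem:latency}.

\begin{lemma}\label{lem:pulse}
Let $\beta=2/(\pi\varepsilon)$. For all large $a$ there is a real function $K_a(t)$, continuous in $t\ge0$ and measurable in $a$, such that $K_a$ and $M_a:=\varphi+g*K_a$ satisfy
\begin{equation}\label{eq:pulse}
|K_a(t)|\le Ca^{2n}e^{a/2}e^{-\mu t},\qquad|M_a(t)-\chi_a(t)|\le Ca^{-3/4}e^{-\mu t}.
\end{equation}
Here $0\le\chi_a\le1$, and $\chi_a(t)=0$ for $t\ge\beta/a+a^{-7/6}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:pulse}, where $K_a$ is given by its Laplace transform.\end{proof}

With the levels \eqref{eq:level}, the controller is
\begin{align}
U(t)&=U_*+\sum_{t_k\le t}K_{a_k}(t-t_k)\,\nu_k,\label{eq:U}\\
\nu_k&=y_1(t_k)-y_*-\sum_{i<k}M_{a_i}(t_k-t_i)\,\nu_i.\label{eq:nu}
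\end{align}
The numbers \eqref{eq:nu} coincide with \eqref{eq:innov}. To see this, note that the input \eqref{eq:U} formed with the innovations \eqref{eq:innov} gives
\begin{equation}\label{eq:closed}
y_1(t)=y_*+\sum_{k=0}^pM_{a_k}(t-t_k)\,\nu_k+r_p(t),\qquad t\in[t_p,t_{p+1}).
\end{equation}
At $t=t_p$ this is \eqref{eq:nu}, because $M_a(0)=1$ and $r_p(t_p)=0$. The closed loop is determined uniquely from one sample to the next, so this is its solution. The controller measures only the samples $y_1(t_k)$.

\subsection{Result of the nominal safe control}
\begin{theorem}\label{th:nominal}
Let Assumptions~\ref{as:noise} and~\ref{as:init} hold with $\bar y<\infty$. Let $0<\ell<\gamma(m)$, and select the design parameters as in Section~\ref{sec:schedule}. For all large $J$, the plant \eqref{eq:p1}--\eqref{eq:p3} with the controller \eqref{eq:level}, \eqref{eq:U}, \eqref{eq:nu} has the following properties.
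\begin{enumerate}[label=\arabic*)]
\item The input satisfies $\sup_{t\ge0}\EE\,U(t)^2\le J/T$.
\item For every $t'\ge0$, the probability that $y_1$ leaves $[0,\bar y]$ during $[t',t'+T]$ is at most $J^{-\ell}$.
\item For $t\ge\tau$ we have $\EE|y_1(t)-y_*|^2\le C/\sqrt{\log J}$. Moreover, $\sup_{t\ge0}\EE\big(|Y(t)|^2+\|u[t]\|^2\big)<\infty$.
\end{enumerate}
With the frozen schedule the controller is affine, and the same properties hold for $0<\ell<m^2$.
\end{theorem}
\begin{proof}
The proof covers both schedules.

(1) For $k\ge1$ we have $\nu_k^2\le2\sigma^2\Delta S_k$, and $\nu_0$ is a constant. Lemma~\ref{lem:innov} with $\vartheta\in(\theta,1)$ gives $\EE[a_k^{4n}e^{a_k}\nu_k^2]\le Cj^{4n}J^\theta$. Also $\sum_{t_k\le t}e^{-\mu(t-t_k)}\le Cj$. By \eqref{eq:pulse} and Minkowski's inequality,
\[\EE\,U(t)^2\le Cj^{4n+2}J^\theta\le J/T\]
for large $J$.

(2) For $t\in[t_p,t_{p+1})$, equations \eqref{eq:pulse} and \eqref{eq:closed} give
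\begin{equation}\label{eq:split}
y_1(t)=\big[y_*+\chi_{a_0}(t)(y_1(0)-y_*)\big]+\sum_{k=1}^p\chi_{a_k}(t-t_k)\nu_k+r_p(t)+\varrho(t),
\end{equation}
where $|\varrho(t)|\le Cj^{-3/4}Z_p$. The bracket is a convex combination of $y_*$ and $y_1(0)$, so it lies in $[d,\bar y-d]$. For large $J$, every $a\ge\theta j$ satisfies $\beta/a+a^{-7/6}\le\beta/(\theta a)$. Thus $\chi_{a_k}(t-t_k)=0$ unless $k$ is pending. Suppose that
\begin{equation}\label{eq:good}
S_p\le\ell'j,\qquad\sup_{[t_p,t_{p+1}]}|r_p|\le\eta,\qquad Z_p\le j^{2/3}.
\end{equation}
By Lemma~\ref{lem:pending}, the last three terms of \eqref{eq:split} then have total size at most $d-\eta+Cj^{-1/12}\le d$. So the output is safe on $[t_p,t_{p+1})$.

Take $\vartheta<1$ with $\vartheta\ell'>\ell$. By Lemma~\ref{lem:innov}, \eqref{eq:good} fails with probability at most $CJ^{-\vartheta\ell'}$, uniformly in $p$. A window of length $T$ meets at most $Cj$ sampling intervals, and $CjJ^{-\vartheta\ell'}\le J^{-\ell}$ for large $J$.

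(3) For $t\ge\tau$ the bracket in \eqref{eq:split} equals $y_*$. The sum has at most $N$ nonzero terms. By Lemma~\ref{lem:innov}, the sum and $r_p$ have second moments $O(1/j)$, and $\EE\varrho^2=O(j^{-1/2})$. This proves the output estimate. It also shows that $y_1$ is bounded in mean square on $[0,\infty)$.

The cosine coefficients $u_i$ of $u-u_*$ satisfy $\dot u_i=\lambda_iu_i+2\varepsilon(-1)^i\omega_i(U-U_*)$. Hence the $\mathcal H_2$ component of the shifted state has norm at most
\[C+C\int_0^t(t-s)^{-3/4}e^{-\mu(t-s)}|U(s)-U_*|\,ds,\]
which is bounded in mean square by property 1. The $\mathcal H_1$ component solves a finite-dimensional linear stochastic equation with matrix $\sA$. Its input and its output under $\sC$ are now bounded in mean square. Inverting the observability Gramian of $(\sC,\sA)$ on $[t,t+1]$ bounds this component in mean square, uniformly in $t$.
\end{proof}

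\section{Safe Control with Unknown Parameters}\label{sec:unknown}
\subsection{Monotone controller}
Now let $\bar y=\infty$, so that $\beta=1/(2\varepsilon)$ and $d=y_1(0)$. The parameters $\lambda\in\RR$ and $b>0$ are unknown. We feed the schedule \eqref{eq:level} with the first $N$ measured drops of the output,
\begin{equation}\label{eq:drops}
\nu_k=\big(y_1(t_{k-1})-y_1(t_k)\big)_+,\qquad1\le k\le N.
\end{equation}
With $\delta(t)=\exp(a_{\min\{k,N\}}/2)$ on $[t_k,t_{k+1})$, the input is
\begin{equation}\label{eq:Ua}
U(t)=\delta(t)-\sum_{i=1}^nI_i\int_0^t\frac{(t-s)^{n-i}}{(n-i)!}\,\delta(s)\,ds.
\end{equation}
The function $\delta$ is positive and nondecreasing. The controller uses $A$, $\varepsilon$, $\sigma$ and the output samples. It uses neither $\lambda,b$ nor bounds on them.

\begin{lemma}\label{lem:mono}
Under \eqref{eq:Ua}, the function $g*U$ is nonnegative and nondecreasing. For large $J$, if $k\le N$, $t_k\le t$ and $k$ is not pending at $t$, then $(g*U)(t)\ge J^{\theta(1-\theta)/4}$.
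\end{lemma}
\begin{proof}
Let $\mathsf T$ be the exit time from $(-1,1)$ of an auxiliary Brownian motion with variance $2\varepsilon t$, started at zero. Then $\EE e^{-s\mathsf T}=1/\cosh\sqrt{s/\varepsilon}$. (The distribution function of $\mathsf T$ is the function $D$ of \cite{JW26}.) Since $\hat U=s^{-n}P(s)\hat\delta$, the response of $g*U$ to a unit step in $\delta$ is
\[H(t)=\frac b{n!}\,\EE\big[e^{\lambda\mathsf T}(t-\mathsf T)_+^n\big].\]
This function is nonnegative and nondecreasing. As $\delta$ is a sum of upward steps, the first claim follows, and $(g*U)(t)\ge e^{a_k/2}H(t-t_k)$.

For $\rho\in(0,1)$, the probability that $\mathsf T\le\rho t$ is at least the probability that a centered Gaussian of variance $2\varepsilon\rho t$ exceeds one. Letting $t\downarrow0$ and then $\rho\uparrow1$, we get
\[\liminf_{t\downarrow0}\,t\log H(t)\ge-\frac1{4\varepsilon}=-\frac\beta2.\]
Hence $e^{a/2}H(\beta/(\theta a))\ge e^{(1-\theta)a/4}$ for large $a$. It remains to use $t-t_k\ge\beta/(\theta a_k)$ and $a_k\ge\theta j$.
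\end{proof}

\subsection{Result of the safe control with unknown parameters}
\begin{theorem}\label{th:unknown}
Let Assumptions~\ref{as:noise} and~\ref{as:init} hold with $\bar y=\infty$. Let $0<\ell<\gamma(m)$, and select the design parameters as in Section~\ref{sec:schedule}. For every $\lambda\in\RR$ and $b>0$, and all $J$ above a threshold that may depend on the plant and its initial state, the controller \eqref{eq:level}, \eqref{eq:drops}, \eqref{eq:Ua} has the following properties.
\begin{enumerate}[label=\arabic*)]
\item The input satisfies $\EE\int_0^TU^2dt\le J$.
\item The probability that $y_1(t)<0$ for some $t\in[0,T]$ is at most $J^{-\ell}$.
\end{enumerate}
With the frozen schedule the input is deterministic, and the same properties hold for $0<\ell<m^2$.
\end{theorem}
\begin{proof}
(1) Since $g*U$ is nondecreasing,
\begin{equation}\label{eq:compare}
y_1(s)-y_1(t)\le z(s)-z(t),\qquad s\le t.
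\end{equation}
In particular $\nu_k\le|z(t_k)-z(t_{k-1})|$. For large $J$, $k<N$ and $t\in[t_k,t_{k+1}]$, formula \eqref{eq:z} gives
\begin{equation}\label{eq:zinc}
\big|z(t)-z(t_k)-\sigma(w(t)-w(t_k))\big|\le C\Delta\Big(1+\sup_{[0,T]}|W|\Big).
\end{equation}
The $N$ increments of $z$, divided by $\sigma\sqrt\Delta$, therefore form a Gaussian vector whose mean tends to zero and whose covariance tends to the identity. So, for each $\vartheta<1$, we have $\EE e^{\vartheta S_N}\le C$ for large $J$. Since $|U|\le Ce^{a_N/2}$ on $[0,T]$, the expected energy is at most $CJ^\theta\le J$.

(2) Consider the event
\[
S_N\le\ell'j,\qquad\max_{k<N}\ \sup_{[t_k,t_{k+1}]}|z-z(t_k)|\le\eta,\qquad\sup_{[0,T]}|z|\le j.
\]
The first condition fails with probability at most $CJ^{-\vartheta\ell'}$. By \eqref{eq:zinc} and \eqref{eq:design}, the second fails with probability at most $Ce^{-\eta^2/(8\sigma^2\Delta)}\le CJ^{-\ell'}$. By \eqref{eq:z}, the third fails with probability at most $Ce^{-cj^2}$. If $\vartheta\ell'>\ell$, the total is at most $J^{-\ell}$ for large $J$.

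On this event fix $t\in[0,T]$. If some $k\le N$ with $t_k\le t$ is not pending, Lemma~\ref{lem:mono} gives $y_1(t)\ge J^{\theta(1-\theta)/4}-j>0$. Otherwise the index $0$ is pending, so $t\in[t_p,t_{p+1})$ with $p<N$. All of $1,\dots,p$ are pending too, and $S_p\le S_N\le\ell'j$. Lemma~\ref{lem:pending} and \eqref{eq:compare} give
\[y_1(t)\ge d-\sum_{k=1}^p\nu_k-\eta\ge\eta>0.\qedhere\]
\end{proof}

\begin{remark}
The controller \eqref{eq:Ua} solves the finite-horizon positivity problem only. It lifts the output far above zero and does not regulate the plant. Regulation is provided by Theorem~\ref{th:nominal}, where the parameters are known.
\end{remark}

\section{The Optimal Exponent and an Example}
\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:noise} and~\ref{as:init}, for every $T>0$ and with $m,\gamma$ as in \eqref{eq:m},
\[
\lim_{J\to\infty}\frac{-\log\cR(J)}{\log J}=\gamma(m),\qquad
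\lim_{J\to\infty}\frac{-\log\cR_{\rm lin}(J)}{\log J}=m^2.
\]
The two limits coincide if and only if $m\le1$. This means $d\le\sigma/\sqrt\varepsilon$ when $\bar y=\infty$, and $d\le2\sigma/\sqrt{\pi\varepsilon}$ when $\bar y<\infty$.
\end{theorem}
\begin{proof}
Theorem~\ref{th:lower} bounds both risks from below. Theorems~\ref{th:nominal} and~\ref{th:unknown} give the matching upper bounds, and their frozen versions produce Gaussian inputs. Finally, $e^r>1+r+r^2/2$ for $r=m-1>0$, which gives $\gamma(m)>m^2$ for $m>1$.
\end{proof}

The exponents do not depend on $T$, $A$, $b$ or $\lambda$. They depend on the initial state only through $d$. A finite ceiling, however high, reduces $m$ by at least the factor $\sqrt\pi/2$.

As an example, take $\varepsilon=1$ and $y_1(0)=0.2$, as in the simulation of \cite{JW26}. Formula \eqref{eq:m} gives the following limiting exponents.
\begin{center}
\begin{tabular}{c|cc|cc}
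&\multicolumn{2}{c|}{$\bar y=\infty$}&\multicolumn{2}{c}{$0.4\le\bar y<\infty$}\\
$\sigma$&linear&optimal&linear&optimal\\\hline
$0.2$&$1$&$1$&$0.79$&$0.79$\\
$0.1$&$4$&$4.44$&$3.14$&$3.33$\\
$0.05$&$16$&$39.2$&$12.6$&$24.5$\\
$0.025$&$64$&$2192$&$50.3$&$882$
\end{tabular}
\end{center}

\section{Conclusion and Future Work}
When white noise enters the output equation of the parabolic PDE-ODE cascade, the least risk decays as a power of the control energy, and we have determined that power. It is quadratic in the safety margin up to a threshold. Beyond the threshold it grows exponentially, and linear control cannot attain it. Output samples suffice to approach the optimum.

The results are asymptotic, and we have not estimated how large $J$ must be. The design of Section~\ref{sec:nominal} assumes an exact model and exact output samples. The exponents under sensor noise, under a ceiling with unknown parameters, and with unknown diffusivity remain to be found.

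\appendix
\section*{Appendix}
\section{An outer function and the proof of Lemma~\ref{lem:latency}}\label{app:latency}
For $a>0$ let $\varpi=\varepsilon a^2/2$, and define
\begin{equation}\label{eq:Psi}
\psi(\omega)=\Big(\sqrt{\frac{|\omega|}{2\varepsilon}}-\frac a2\Big)_+,\qquad
\Psi(s)=\frac{2s}\pi\int_\varpi^\infty\frac{\psi(\omega)}{\omega^2+s^2}\,d\omega.
\end{equation}
The function $\psi$ vanishes on $[-\varpi,\varpi]$, and $\Psi$ is analytic for $\Re s>0$ and for $|s|<\varpi$. In the right half-plane, $\Re\Psi$ is the Poisson integral of $\psi$. For $s=\kappa+i\omega$ with $\kappa>0$,
\begin{equation}\label{eq:Psi1}
\Re\Psi(s)\ge\Re\sqrt{s/\varepsilon}-a/2,\qquad\Re\Psi(s)\ge\Psi(\kappa)\ge0.
\end{equation}
The first bound holds because $\Re\sqrt s$ is the Poisson integral of $\sqrt{|\omega|/2}$. For the second, $\psi$ is a positive superposition of indicators of sets $\{|\omega|>r\}$, and a translated Poisson kernel gives such a set the least mass when it is centered at zero.

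Direct integration gives $\frac2\pi\int_\varpi^\infty\psi(\omega)\omega^{-2}d\omega=\frac2{\pi\varepsilon a}$. Comparing $(\omega^2+s^2)^{-1}$ with $\omega^{-2}$, we obtain
\begin{equation}\label{eq:Psi2}
\Big|\Psi(s)-\frac{2s}{\pi\varepsilon a}\Big|\le\frac{2|s|}{\pi\varepsilon a}\,\frac{|s|^2}{\varpi^2-|s|^2},\qquad|s|<\varpi.
\end{equation}
We also use $\Re\sqrt s=\sqrt{(|s|+\Re s)/2}$. This identity shows that a fixed translation of $s$ changes $\Re\sqrt s$ by a bounded amount. It also gives $\Re\sqrt s\ge\max\{\sqrt\kappa,\sqrt{|\omega|/2}\}$ for $\kappa\ge0$.

\begin{proof}[Proof of Lemma~\ref{lem:latency}]
Extend $V$ by zero and put $h=g*V$. For $\Re s\ge1$ we have $|\hat V(s)|\le e^{a/2}$. By \eqref{eq:io}, there is a fixed $\alpha\ge1$ such that
\begin{equation}\label{eq:hhat}
|\hat h(s)|\le C|s|^{-2}\exp\big(a/2-\Re\sqrt{s/\varepsilon}\big),\qquad\Re s\ge\alpha.
\end{equation}
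Inversion along $\Re s=\kappa\ge\alpha$ gives
\begin{equation}\label{eq:hbound}
|h(t)|\le C\exp\big(a/2+\kappa t-\sqrt{\kappa/\varepsilon}\big).
\end{equation}
If $\bar y=\infty$, take $\kappa=\varepsilon a^2$. For $t\le\beta'/a$ the exponent is at most $-\varepsilon(\beta-\beta')a$, which proves the claim.

Now let $\bar y<\infty$, and put $\alpha_a=\alpha+a/T_0$. Use $|h|\le\bar h$ on $[0,T_0]$, and \eqref{eq:hbound} with $\kappa=\alpha$ on $[T_0,\infty)$. This gives $\int_0^\infty e^{-\alpha_at}|h|\,dt\le C$. Thus $f(s)=\hat h(s+\alpha_a)$ is analytic and bounded by $C$ on $\Re s\ge0$. Together with \eqref{eq:hhat}, this yields $|f(i\omega)|\le Ce^{-\psi(\omega)}$. For a bounded analytic function in a half-plane, $\log|f|$ is at most the Poisson integral of its boundary values \cite[Ch.~II]{Ga07}. Hence $|f(s)|\le Ce^{-\Re\Psi(s)}$.

Fix $\rho\in(0,1/2]$ with $\beta(1-2\rho^2)>\beta'$, and let $\kappa=\rho\varpi$. By \eqref{eq:Psi2},
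\[(1-2\rho^2)\beta\kappa/a\le\Psi(\kappa)\le Ca.\]
By \eqref{eq:Psi1},
\[
\int_\RR|f(\kappa+i\omega)|\,d\omega\le C\int_\RR\min\big\{e^{-\Psi(\kappa)},e^{a/2-\sqrt{|\omega|/(2\varepsilon)}}\big\}d\omega\le Ca^2e^{-\Psi(\kappa)}.
\]
For $t\le\beta'/a$ we have $\alpha_at\le C$. Inversion therefore gives
\[
|h(t)|\le Ca^2e^{\kappa t-\Psi(\kappa)}\le Ca^2\exp\Big(-\frac{\rho\varepsilon}2\big(\beta(1-2\rho^2)-\beta'\big)a\Big).\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:innov}}\label{app:innov}
Write $\tilde z=\sC X_1+z_2$, where $X_1$ is the $\mathcal H_1$ component of the unforced state. The other component contributes
\[z_2(t)=\sum_{\lambda_i<-\mu}\frac{b\,c_i}{P(\lambda_i)}e^{\lambda_it},\]
where $(c_i)\in\ell^2$ are the cosine coefficients of $u[0]-u_*$. Since $n\ge2$, both $z_2$ and $\dot z_2$ are bounded. So $X=X_1+\sL z_2$ satisfies
\[\tilde z=\sC X,\qquad dX=(\sA X+f)\,dt+\Sigma_1dW,\]
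where $\Sigma_1=(\Sigma,0)$ and $f=\sL\dot z_2-\sA\sL z_2$ is deterministic and bounded. Put
\[
\tilde X_k=X(t_k)-\sum_{i\le k}e^{\sA(t_k-t_i)}\sL\nu_i,\qquad
\xi_k(t)=\int_{t_k}^te^{\sA(t-s)}\big(f\,ds+\Sigma_1dW\big).
\]
By \eqref{eq:innov}, $\tilde X_k\in\ker\sC$ and
\begin{align*}
r_k(t)&=\sC\big(e^{\sA(t-t_k)}-\Id\big)\tilde X_k+\sC\xi_k(t),\\
\tilde X_{k+1}&=(\Id-\sL\sC)\big(e^{\sA\Delta}\tilde X_k+\xi_k(t_{k+1})\big).
\end{align*}
On $\ker\sC$, the matrix of this recursion is $\Id+\Delta(\Id-\sL\sC)\sA+O(\Delta^2)$. For small $\Delta$, its norm is at most $1-c\Delta$ in a fixed Lyapunov norm. The vectors $\xi_k(t_{k+1})$ are independent and Gaussian, with mean and covariance $O(\Delta)$. Hence $\tilde X_k$ is Gaussian, with mean and covariance bounded uniformly in $k$ and $\Delta$. Integration by parts in $\xi_k$ now gives, on $[t_k,t_{k+1}]$,
\begin{equation}\label{eq:res}
\big|r_k(t)-\sigma(w(t)-w(t_k))\big|\le C\Delta\,\Xi_k,\qquad
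\Xi_k=1+|\tilde X_k|+\sup_{[t_k,t_{k+1}]}|W-W(t_k)|,
\end{equation}
and $\EE\exp(c\,\Xi_k^2)\le C$ uniformly. Recall that $\Delta$ is a constant multiple of $1/j$.

(1) The variables $\nu_i/(\sigma\sqrt\Delta)$ that occur in $S_k$ form a Gaussian vector of dimension at most $N$. By \eqref{eq:res}, its mean tends to zero and its covariance tends to the identity, uniformly in $k$. Since $S_k$ is half its squared norm and $\vartheta<1$, the claim follows.

(2) By \eqref{eq:res} and the Brownian maximal inequality, the probability is at most
\[2e^{-\eta^2/(8\sigma^2\Delta)}+Ce^{-c/\Delta^2}.\]
The second condition in \eqref{eq:design} says that $\eta^2/(8\sigma^2\Delta)\ge\ell'j$. The moment bound also follows from \eqref{eq:res}.

(3) By \eqref{eq:res},
\[
Z_k\le|\nu_0|+\sigma\sum_{i=1}^ke^{-\mu(t_k-t_i)}|w(t_i)-w(t_{i-1})|+C\sum_{i=1}^k\Delta e^{-\mu(t_k-t_i)}\,\Xi_{i-1}.
\]
The first sum has mean $O(j^{1/2})$. As a function of the independent standardized increments of $w$, it has Lipschitz constant at most $(\sum_i\Delta e^{-2\mu(t_k-t_i)})^{1/2}\le C$. By Gaussian concentration, it exceeds its mean by $r$ with probability at most $e^{-cr^2}$. The weights in the second sum have bounded total. By Jensen's inequality, that sum exceeds $r$ with probability at most $Ce^{-cr^2}$. Both claims follow.\qed

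\section{Proof of Lemma~\ref{lem:pulse}}\label{app:pulse}
We construct the Laplace transforms of $e^{\mu t}K_a$ and $e^{\mu t}M_a$. The transform of $e^{\mu t}\varphi$ is
\[\Phi(s)=\sC\big((s-\mu)\Id-\sA\big)^{-1}\sL.\]
Its denominator $\Pi(s-\mu)$ has all its zeros in $\Re s>0$. Since $\sC\sL=1$,
\begin{equation}\label{eq:Phi}
|\Phi(i\omega)|\le\frac C{1+|\omega|},\qquad\Big|\Phi(i\omega)-\frac1{i\omega}\Big|\le\frac C{|\omega|(1+|\omega|)}.
\end{equation}
With $\Psi$ from \eqref{eq:Psi} and $\Omega=a^{4/3}$, set
\[
F(s)=\frac{e^{-\Psi(s)}}{(1+s/\Omega)^{n+2}},\qquad F_0(s)=\frac{e^{-\beta s/a}}{(1+s/\Omega)^{n+2}}.
\]
Both have modulus at most one in the right half-plane. Their boundary values satisfy
\begin{equation}\label{eq:F}
|1-F(i\omega)|\le C\min\Big\{1,\frac{|\omega|}a\Big\},\qquad
|F(i\omega)-F_0(i\omega)|\le\frac{Ca^{-5}|\omega|^3}{|1+i\omega/\Omega|^{n+2}}.
\end{equation}
For $|\omega|\le\varpi/2$ these bounds follow from \eqref{eq:Psi2}. For larger $|\omega|$ they follow from $|e^{-\Psi}|\le1$.

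Let $n_1=\deg\Pi$. By Hermite interpolation, there is a unique $Q(s)=q(s)/(s+1)^{n_1}$, with $q$ a polynomial of degree less than $n_1$, such that $1-F(1+Q)$ vanishes at the zeros of $\Pi(s-\mu)$, counted with multiplicity. By conjugate symmetry, $q$ is real. By \eqref{eq:Psi2}, $F=1+O(1/a)$ on each fixed disk. Cauchy's estimates then give
\begin{equation}\label{eq:Q}
|Q(s)|\le\frac{C}{a(1+|s|)},\qquad\Re s\ge0.
\end{equation}
Define
\begin{equation}\label{eq:KM}
\mathcal K(s)=-F(s)(1+Q(s))\frac{\Phi(s)}{G(s-\mu)},\qquad\mathcal M(s)=\big(1-F(s)(1+Q(s))\big)\Phi(s).
\end{equation}

\emph{The input.} The function $\cosh\sqrt{(s-\lambda)/\varepsilon}$ vanishes at every $\lambda_i$. So \eqref{eq:io} and \eqref{eq:Pi} show that $\Phi(s)/G(s-\mu)$ is entire. On $\Re s\ge0$ its modulus is at most $C(1+|s|)^{n-1}e^{\Re\sqrt{s/\varepsilon}}$. By \eqref{eq:Psi1},
\[|\mathcal K(s)|\le Ce^{a/2}(1+|s|)^{n-1}|1+s/\Omega|^{-n-2}.\]
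Thus $\mathcal K$ lies in the Hardy space $H^2$ of the right half-plane, and $\int|\mathcal K(i\omega)|d\omega\le C\Omega^ne^{a/2}$. By the Paley--Wiener theorem, $\mathcal K$ is the transform of a real continuous causal function bounded by $Ca^{2n}e^{a/2}$. We call this function $e^{\mu t}K_a(t)$. The construction is measurable in $a$, and the first bound in \eqref{eq:pulse} holds.

\emph{The output.} Since $\mathcal M=\Phi+G(\cdot-\mu)\mathcal K$, the function $\mathcal M$ is the transform of $e^{\mu t}M_a$. Its poles are removed by the choice of $Q$, and it is $O(1/|s|)$ at infinity, so $\mathcal M\in H^2$. Let $\Gamma$ be a gamma random variable with shape $n+2$ and rate $\Omega$. The function $\chi^0(t)=\PP(\beta/a+\Gamma>t)$ has transform $(1-F_0)/s$, and
\[
\mathcal M-\frac{1-F_0}s=(1-F)\Big(\Phi-\frac1s\Big)+\frac{F_0-F}s-FQ\Phi.
\]
By \eqref{eq:Phi}--\eqref{eq:Q}, the $L^1$ norms of the three terms on the imaginary axis are $O(a^{-1}\log a)$, $O(a^{-5}\Omega^3)=O(a^{-1})$ and $O(a^{-1})$. The second estimate uses $n\ge2$. Fourier inversion gives
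\[\sup_{t\ge0}\big|e^{\mu t}M_a(t)-\chi^0(t)\big|\le Ca^{-1}\log a.\]
Finally, $\PP(\Gamma>a^{-7/6})\le2^{n+2}\exp(-a^{1/6}/2)$. Let $\chi_a(t)=e^{-\mu t}\chi^0(t)$ for $t<\beta/a+a^{-7/6}$, and $\chi_a(t)=0$ otherwise. Then the second bound in \eqref{eq:pulse} holds.\qed

\begin{thebibliography}{99}\small
\bibitem{A17} A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada. Control barrier function based quadratic programs for safety critical systems. \emph{IEEE Trans. Automat. Control}, 62(8):3861--3876, 2017.
\bibitem{BZ23} J.~A. B\'arcena-Petisco and E.~Zuazua. Tracking controllability for the heat equation. arXiv:2310.00314.
\bibitem{Bo98} V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.
\bibitem{C21} A.~Clark. Control barrier functions for stochastic systems. \emph{Automatica}, 130:109688, 2021.
\bibitem{DL25} L.~Davron and P.~Lissy. Exact output tracking for the one-dimensional heat equation and applications to the interpolation problem in Gevrey classes of order 2. arXiv:2511.07326.
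\bibitem{GN10} R.~G. Gallager and B.~Nakibo\u{g}lu. Variations on a theme by Schalkwijk and Kailath. \emph{IEEE Trans. Inform. Theory}, 56(1):6--17, 2010.
\bibitem{GA26} Y.-I. Gamrani and J.~Auriol. Optimal boundary control for coupled PDE-SDE systems in a stochastic framework. arXiv:2612.01734.
\bibitem{Ga07} J.~B. Garnett. \emph{Bounded Analytic Functions}. Springer, revised edition, 2007.
\bibitem{G85} E.~N. G\"uichal. A lower bound of the norm of the control operator for the heat equation. \emph{J. Math. Anal. Appl.}, 110:519--527, 1985.
\bibitem{JW26} Y.~Jiang and J.~Wang. Output-positive adaptive control of parabolic PDE-ODE cascades. arXiv:2602.04656.
\bibitem{KK23} S.~Koga and M.~Krstic. Safe PDE backstepping QP control with high relative degree CBFs: Stefan model with actuator dynamics. \emph{IEEE Trans. Automat. Control}, 68(12), 2023.
\bibitem{K09} M.~Krstic. Compensating actuator and sensor dynamics governed by diffusion PDEs. \emph{Systems Control Lett.}, 58(5):372--377, 2009.
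\bibitem{L71} D.~G. Luenberger. An introduction to observers. \emph{IEEE Trans. Automat. Control}, 16(6):596--602, 1971.
\bibitem{M04} L.~Miller. Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time. \emph{J. Differential Equations}, 204(1):202--226, 2004.
\bibitem{P07} S.~Prajna, A.~Jadbabaie, and G.~J. Pappas. A framework for worst-case and stochastic safety verification using barrier certificates. \emph{IEEE Trans. Automat. Control}, 52(8):1415--1428, 2007.
\bibitem{SK66} J.~P.~M. Schalkwijk and T.~Kailath. A coding scheme for additive noise channels with feedback, I: No bandwidth constraint. \emph{IEEE Trans. Inform. Theory}, 12(2):172--182, 1966.
\bibitem{SCF23} O.~So, A.~Clark, and C.~Fan. Almost-sure safety guarantees of stochastic zero-control barrier functions do not hold. arXiv:2312.02430.
\bibitem{V24} G.~Velho, J.~Auriol, R.~Bonalli, and I.~Boussaada. Stabilization and optimal control of interconnected SDE--scalar PDE system. arXiv:2405.08600.
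\bibitem{V25} G.~Velho, J.~Auriol, I.~Boussaada, and R.~Bonalli. Optimal control of an interconnected SDE--parabolic PDE system. arXiv:2504.01475.
\bibitem{WK19} J.~Wang and M.~Krstic. Output feedback boundary control of a heat PDE sandwiched between two ODEs. \emph{IEEE Trans. Automat. Control}, 64(11):4653--4660, 2019.
\bibitem{WK23} J.~Wang and M.~Krstic. Output-positive adaptive control of hyperbolic PDE-ODE cascades. arXiv:2309.05596.
\bibitem{WTAH25} W.~Wang, A.~M.~H. Teter, M.~Arcak, and A.~Halder. Set invariance with probability one for controlled diffusion: Score-based approach. arXiv:2507.22385.
\end{thebibliography}
\end{document}
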